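# The Computational Value of Independent Privileged Features in Learning-to-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

*Privileged features distillation* (PFD) can help even when the privileged features are independent of the regular ones, because the teacher explains away part of the label noise. Yang et al. (2022) quantified this for linear scores: dividing the Gaussian noise variance by $K$ is worth about a factor $K$ in labels. We ask how large the gain can be under the same noise model when the scores are nonlinear and the learners must run in polynomial time.

The answer depends on the number of relevance grades. With two grades a fixed distance apart, $n^{K+o(1)}$ regular examples always replace $n$ privileged ones. The exponent $K$ is optimal if learning parity with noise (LPN) is subexponentially hard at low noise rates. With three grades, and under the standard LPN assumption, there is no polynomial bound. For every fixed $K>1$ we construct a problem with Gaussian features in dimension $d$ and grades $\Theta(\sqrt{\log d})$ noise standard deviations apart. On it, PFD with one privileged feature and a suitable teacher ranks almost perfectly in polynomial time. Without that feature, no polynomial-time learner does noticeably better than a random order. Thus a feature that explains one percent of the noise can decide whether ranking is tractable.

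## 1 Introduction

Training logs for a ranking system often contain signals that are missing when the system is served. PFD [3] gives these *privileged features* to a teacher, together with the regular features, and fits a student to the teacher's predictions using only the regular features.

Yang, Sanghavi, Rahmanian, Bakus and Vishwanathan [1] observed that this helps even if the privileged features $z$ say nothing about the regular features $x$. They analyzed the model

$$y=f(x)+z^\top v+\epsilon,\qquad z\sim\mathcal N(0,I),\quad \epsilon\sim\mathcal N(0,\sigma^2),\tag{1}$$

where $x,z,\epsilon$ are independent, $x$ is Gaussian and $f$ is linear. With ample unlabeled data, their Theorem 1 replaces the noise variance $\sigma^2+\|v\|^2$ in the risk by $\sigma^2$. To leading order, the privileged features multiply the number of labels by

$$K=(\sigma^2+\|v\|^2)/\sigma^2 .$$

This suggests that a weak independent feature is never essential, since a few more labels would do the same job.

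**In this work** we keep model (1), drop the linearity of $f$, and ask how many more labels an *efficient* learner may need. Our **main contributions**, for every fixed $K>1$, are:

- **With three grades, the feature can be indispensable.** Under the LPN assumption, there is a class of scores with values $\{-A,0,A\}$, where $A/\sigma=\Theta(\sqrt{\log d})$, that PFD learns in polynomial time for $x\sim\mathcal N(0,I_d)$. Without $z$, no polynomial-time learner noticeably beats a random order, whatever polynomial number of labels it uses (Theorem 1).
- **With two grades, the largest gain is a $K$-th power.**
  - A rejection rule converts $n^{K+o(1)}$ regular examples into $n$ privileged examples when the gap between the grades is fixed. For any gap, polynomially many suffice. No hardness assumption is needed (Theorem 2).
  - Under subexponential hardness of low-noise LPN, parities require the exponent $K$ (Theorem 3).
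- **The separation must use the feature distribution.** For scores of size $O(\sigma\sqrt{\log d})$, a class that is efficiently learnable with $z$ under *every* distribution of $x$ is also efficiently learnable without $z$ (Corollary 1).
- **Superpolynomial gaps also occur at a fixed signal-to-noise ratio.** We show this for thresholded labels, under the assumption of Theorem 3, and for three grades relative to an oracle (Propositions 1 and 2).

Section 2 reviews earlier work, Section 3 fixes the model, and Section 4 states the results. All proofs are in the appendix.

## 2 Related Work

**Statistical theory of privileged features.** Learning with privileged information was introduced in [2] and connected to distillation in [4]. After [1], Xia and Wainwright [5] gave risk bounds for teacher–student training with general function classes. Limits of the statistical benefit are discussed in [6, 7]. These works concern sample size rather than running time.

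**Computational benefits of extra features.** Bokov et al. [8] prove separations in which the privileged features are functions of $x$ supplied by a quantum computer. Lu [9] and Karchmer [10] separate multimodal from unimodal learning, the latter using low-noise LPN. In these works the extra view has a designed relation to $x$. Ours is a single Gaussian variable independent of $x$.

**Removing nearly all the noise** is known to change the complexity of learning. Revealing the noise bits makes LPN easy. A periodic neuron is learnable at exponentially small noise and cryptographically hard at inverse-polynomial noise [11]. Such examples reduce the noise by an unbounded factor. We know of no earlier separation for a constant-factor reduction of additive Gaussian noise. Theorem 2 shows that no two-valued class, parities included, can give a superpolynomial one.

**Techniques from elsewhere.** Cryptographic trade-offs between labels and time, including keys hidden in rare examples, go back to [12, 13]. Solving for a codeword from its most reliable positions is standard in soft-decision decoding [14]. We avoid a circular assumption by chaining keys, as in leveled homomorphic encryption [15]. Rejection sampling is a common tool in average-case reductions [16], and the inverted Gaussian filter in Theorem 2 appears in quantum optics [17]. The oracle in Proposition 2 adapts an idea from computational wiretap coding [18].

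## 3 Problem Setup and Algorithms

We rescale (1) so that $\sigma=1$ and $K=1+\|v\|^2$. The values of $f$ are the *grades*. A *privileged learner* sees independent examples $(x,z,y)$, and a *regular learner* sees only $(x,y)$. Both know $v$, the grades and the class containing $f$. Since $I(y;z\mid x)=\frac12\log K>0$, the feature is privileged in the sense of [1]. Logarithms are natural unless marked.

A **$t$-sample** is a pair $(x,f(x)+\sqrt t\,\xi)$ with independent $\xi\sim\mathcal N(0,1)$. A regular example is a $K$-sample. A privileged example is equivalent to a $1$-sample: in one direction subtract $z^\top v$, and in the other draw $z$ and add $z^\top v$.

In all our hard instances, $z$ is a scalar, $x\sim\mathcal N(0,I_d)$, and $f$ depends only on the signs of the coordinates of $x$. We identify these signs with bits. Uniform bits are turned back into a Gaussian vector by attaching independent half-normal magnitudes. Learners can generate their own unlabeled data, so the lower bounds allow for it. Real numbers are carried to polynomially many bits, and we omit the exponentially small rounding errors.

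**Ranking performance.** After training, the learner receives $L$ fresh independent documents and orders them. Here $L$ is any constant, and this step counts toward the running time. A *metric* is a fixed function $\mu$, with values in $[0,1]$, of the sequence of grade levels in the displayed order. NDCG computed from the grade levels is an example. The learner's **advantage** is its expected metric minus that of a uniformly random order. Our lower bounds hold for every $L$ and $\mu$. A quantity is *negligible* if it is $k^{-\omega(1)}$, where $k$ is the size parameter.

### 3.1 Privileged features distillation

Our privileged learners have the following form.

**Step I.** Compute a function $\hat f$ from the labeled examples, and let the teacher be $g(x,z)=\hat f(x)+z^\top v$.

**Step II.** Let the student minimize the population teacher loss $\mathbb E(h(x)-g(x,z))^2$. This is the case $\alpha=0$ of [1] with unlimited unlabeled data. By independence, the minimizer is $h=\hat f$.

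The computational work is all in Step I. Except in the oracle result, we carry it out by filtering examples and solving linear equations over $\mathbb F_2$.

**Remark 1.** The learners in Theorems 1 and 3 do not need to know $v$. Suppose $|f|\le A$, and let $\hat v$ be the average of $zy$ over $n$ further examples. Then $\mathbb E(\hat v-v)^2\le(A^2+3K)/n$. Subtracting $\hat vz$ gives $t$-samples with $t=1+(\hat v-v)^2$. By Pinsker's inequality, $n$ of these are within total variation $\sqrt n(\hat v-v)^2$ of $n$ true $1$-samples. The failure probability therefore grows by $o(1)$.

### 3.2 Hardness assumptions

An LPN sample with secret $s\in\mathbb F_2^k$ and noise rate $\eta$ is $(a,\langle a,s\rangle\oplus e)$, where $a$ is uniform and $e\sim\mathrm{Bernoulli}(\eta)$. The LPN problem is to distinguish such samples, for a uniform $s$, from uniform pairs [19, 20].

**Assumption 1 (LPN).** For some constant $\eta<1/2$, polynomial-size circuits have negligible distinguishing advantage.

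**Assumption 2 (subexponential low-noise LPN).** For every $\theta\in(0,1)$ there is $c>0$ such that, for large $k$ and $\eta=k^{-\theta}$, circuits of size $2^{k^c}$ have distinguishing advantage at most $2^{-k^c}$.

Assumption 2 implies Assumption 1, because noise can be added. Known attacks take time $2^{O(k/\log k)}$ at constant noise [21] and $2^{O(k^{1-\theta})}$ at noise $k^{-\theta}$.

Assumption 1 gives one-way functions [19], and hence pseudorandom functions [22, 23]. These are polynomial-time functions $F_\kappa$, with $k$-bit keys and any prescribed polynomial input and output lengths. For a uniform key, polynomial-size oracle circuits distinguish $F_\kappa$ from a random function with only negligible advantage.

## 4 Theoretical Results

### 4.1 With three grades, more labels cannot replace the privileged feature

**Theorem 1.** *Fix $K>1$ and suppose Assumption 1 holds. For large $k$, let $d=3k+1$ and $x\sim\mathcal N(0,I_d)$. There are $A=\Theta(\sqrt{\log k})$ and a class $\mathcal F_k$ of efficiently computable functions $\mathbb R^d\to\{-A,0,A\}$, each taking both values $\pm A$ with probability at least $1/3$, such that:*

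*(a) For every $f\in\mathcal F_k$ and $\rho\in[2^{-k/2},1/2]$, a PFD learner running in time $\mathrm{poly}(k,1/\rho)$ outputs, except with negligible probability, a student with $\Pr_x(\hat f(x)\ne f(x))\le\rho$.*

*(b) For $f$ drawn from a certain distribution on $\mathcal F_k$, every polynomial-time regular learner has negligible advantage.*

*Under Assumption 2, one class works for all fixed $K>1$, and the learner in (a) uses $O(k^2\sqrt{\log k}/\rho)$ labels.*

The student in (a) sorts a test list perfectly with probability at least $1-L\rho$. The last sentence of the theorem describes a sharp threshold: one class is easy at noise variance $1$ and hard at every fixed larger variance.

The construction uses a property of the middle grade. A learner can become very confident that a document has an extreme grade by waiting for an extreme label. No label gives comparable evidence for the middle grade. Writing $\varphi_t$ for the $\mathcal N(0,t)$ density, we have

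$$\frac{\varphi_t(y)}{\frac12\varphi_t(y-A)+\frac12\varphi_t(y+A)}=\frac{e^{A^2/(2t)}}{\cosh(Ay/t)}\le e^{A^2/(2t)}.\tag{2}$$

This ceiling depends on the noise variance but not on the number of labels. We let each middle-grade document satisfy a linear equation in a secret. The teacher can select equations clean enough for Gaussian elimination. A regular learner faces an LPN instance however it selects.

**Remark 2.** The gap is purely computational. The class has $\log|\mathcal F_k|=O(k^2)$, so exhaustive least squares learns it from polynomially many regular examples.

### 4.2 With two grades, the variance ratio moves into the exponent

If both grades are extreme, waiting for extreme labels recovers everything the privileged feature provides.

**Theorem 2.** *Fix $K>1$. Suppose $f$ takes two known values at distance $2A$, and let $x$ have any distribution. For $n\ge1$ and $\delta\in(0,1/2]$, an efficient procedure that knows neither $f$ nor the distribution converts*

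$$N=\Big\lceil16\big(n+\log\tfrac1\delta\big)\exp\Big(\tfrac{K-1}{2}\big(A+\sqrt{2\log(n/\delta)}\big)^2\Big)\Big\rceil$$

*regular examples into $n$ privileged examples, up to total variation $2\delta$. For fixed $A$ and $\delta=1/\log n$, this is $N=n^{K+o(1)}$. For arbitrary $A$, a procedure using at most $(n/\delta)^{C}$ examples exists, where $C$ depends only on $K$.*

Any privileged algorithm can be run on the converted data. So three is the least number of grades for which Theorem 1 can hold.

With more grades, the same procedure still reduces the noise, but it changes the distribution of $x$. A learner that works under every distribution tolerates this change.

**Corollary 1.** *Fix $K>1$, and let $\mathcal F$ be a class with $|f|\le A=O(\sqrt{\log d})$. Suppose that, under every distribution of $x$, a privileged learner achieves $\mathbb E_x(\hat f-f)^2\le\rho$ with probability $0.9$ in time $\mathrm{poly}(d,1/\rho)$. Then a regular learner does the same with probability $0.8$.*

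The next result shows that the exponent in Theorem 2 cannot be lowered. Write the sign bits of $x\sim\mathcal N(0,I_{k+1})$ as $(a,b)\in\mathbb F_2^k\times\mathbb F_2$, and consider the parities

$$f_s(x)=A(-1)^{b\oplus\langle a,s\rangle}.\tag{3}$$

**Theorem 3.** *Fix $A,t>0$ and $\gamma\in(0,1)$, and let*

$$n_t=\exp\big(t(\log k)^2/(8A^2)\big).$$

*(a) From $\lceil n_t^{1+\gamma}\rceil$ $t$-samples, $s$ can be recovered with probability $1-o(1)$ in time polynomial in $n_t$.*

*(b) Under Assumption 2 there is $c>0$ such that, for uniform $s$, every learner with at most $n_t^{1-\gamma}$ $t$-samples and time $2^{k^c}$ has advantage $o(1)$.*

The privileged learner has $t=1$, the regular learner has $t=K$, and $n_K=n_1^K$. The ratio $K$, which multiplies the number of labels in [1], is here its exponent. Padding $x$ with irrelevant coordinates up to dimension $\lceil n_1\rceil$ makes both sample sizes polynomial in the dimension.

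### 4.3 Superpolynomial gaps at a fixed signal-to-noise ratio

Ranking labels are often binary. If the label in (1) is thresholded, a regular learner can no longer wait for extreme labels. The teacher can still wait for extreme values of $z$.

**Proposition 1.** *Fix $A>0$ and $v\neq0$. Let $y=\mathbb 1\{f_s(x)+vz+\epsilon>0\}$, with $f_s$ as in (3) and $s$ uniform. A privileged learner recovers $s$ with probability $1-o(1)$ in time $k^{O(\log k)}$. Under Assumption 2, for some $c>0$, every regular learner running in time $2^{k^c}$ has advantage $o(1)$.*

For the additive model with three grades and fixed $A$, we obtain a separation relative to an oracle. It shows unconditionally that no general conversion like that of Theorem 2 exists for three grades.

**Proposition 2.** *Fix $A>0$ and $K>1$, and let $f:\{0,1\}^k\to\{-A,0,A\}$ be uniformly random. There is an oracle $O_f$ with the following properties in model (1). A privileged learner with $O(k)$ labels and one oracle call per test document ranks perfectly with probability $1-2^{-\Omega(k)}$. For some $c>0$, every regular learner with at most $2^{ck}$ labels and oracle calls has advantage at most $2^{-\Omega(k)}$.*

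## 5 Conclusion

In the linear model, independent privileged features are worth about a factor $K$ in labels. Under LPN assumptions, efficient learners of nonlinear scores can gain much more. The largest gain is a $K$-th power for two fixed grades, and it exceeds every polynomial for three grades with a slowly growing gap.

These results describe how large the gain can be, not how large it usually is. The three-grade class is cryptographic, and our teachers use Gaussian elimination rather than gradient descent. We do not know whether Theorem 1 holds for constant $A$ under a standard assumption.

## Appendix A. Proofs

We use one elementary fact throughout: $j+k$ uniform vectors in $\mathbb F_2^j$ fail to span it with probability at most $2^{-k}$. This follows from a union bound over the hyperplanes.

The first lemma says that labels of bounded reliability can be simulated from LPN samples.

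**Lemma 1.** *Let $(e,y)$ be a random pair with $e\in\{0,1\}$. Suppose $y$ is efficiently samplable, and $\pi(y)=\Pr(e=1\mid y)$ is efficiently computable and lies in $[\eta,1-\eta]$, where $\eta<1/2$. There is an efficient randomized map, not depending on $s$, with two properties.*

- *It sends an LPN sample of rate $\eta$ to $(a,\langle a,s\rangle\oplus e,y)$, with $a$ uniform and independent of $(e,y)$.*
- *It sends a uniform pair to a uniform pair together with an independent copy of $y$.*

*Proof.* Given $(a,b)$, draw $y$ and flip $b$ with probability $p(y)=(\pi(y)-\eta)/(1-2\eta)\in[0,1]$. For an LPN sample, the new noise bit equals $1$ with conditional probability $\eta+(1-2\eta)p(y)=\pi(y)$. A uniform $b$ stays uniform and independent of $(a,y)$. ∎

### A.1 Proof of Theorem 1

**Parameters.** Under Assumption 1, take $\ell=\lceil 2\log_2k/(K-1)\rceil$. Under Assumption 2, take $\ell=1$. In both cases set

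$$\lambda=2^{-\ell},\qquad A^2=2\log(24k/\lambda).$$

Then $1/\lambda$ is polynomially bounded, $A=\Theta(\sqrt{\log k})$ and $A\ge1$. The second choice does not depend on $K$.

**The functions.** Split the $3k+1$ sign bits of $x$ as $(w,a,b)\in\{0,1\}^k\times\mathbb F_2^{2k}\times\mathbb F_2$. The *region* of $x$ is the position of the first $1$ in $w$, or $k$ if there is none. Region $j<k$ has probability $2^{-j}$.

A *key* consists of $s_1,\dots,s_{k+1}\in\mathbb F_2^{2k}$. Write $s_j=(s_j',\kappa_j)$, with two halves of $k$ bits. Let $F_\kappa:\{0,1\}^{d}\to\{0,1\}^{\ell+1}$ be a pseudorandom function. For $x$ in region $j$, let $(u_0,\dots,u_\ell)=F_{\kappa_{j+1}}(w,a,b)$ and define

$$f(x)=\begin{cases}0,& b=\langle a,s_j\rangle\ \text{ and }\ u_1=\dots=u_\ell=0,\\ (-1)^{u_0}A,&\text{otherwise.}\end{cases}$$

On region $j$, the function depends only on $s_j$ and $\kappa_{j+1}$. Unless stated otherwise, the key is uniformly random.

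**Step 1: ideal samples.** Call a sample from region $j$ *ideal* if its bits $u_0,\dots,u_\ell$ are drawn afresh and uniformly. Consider a polynomial-size experiment that uses $\kappa_{j+1}$ only to generate samples from region $j$. Making those samples ideal changes its acceptance probability negligibly. Indeed, we may first replace $F_{\kappa_{j+1}}$ by a random function, and polynomially many samples have distinct $a$ except with negligible probability.

In an ideal $t$-sample, let $e=b\oplus\langle a,s_j\rangle$. This bit is uniform, and $(e,y)$ is independent of $(w,a)$. Given $e$, the label has density $q_e$, where

$$q_1(y)=\tfrac12\varphi_t(y-A)+\tfrac12\varphi_t(y+A),\qquad q_0=(1-\lambda)q_1+\lambda\varphi_t .$$

By (2),

$$\pi_t(y):=\Pr(e=1\mid y)=\Big(2-\lambda+\frac{\lambda e^{A^2/(2t)}}{\cosh(Ay/t)}\Big)^{-1}.\tag{4}$$

**Step 2: recovering one secret.** Take $M=\lceil30Ak^2/\lambda\rceil$ $1$-samples from region $j$, and keep those with $|y|\le1/A$. Split the first $3k^2$ kept samples into $k$ batches of size $3k$. In each batch, solve the equations $\langle a,s\rangle=b$. Output the vector that is the unique solution in more than half of the batches, if there is one.

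Suppose first that the samples are ideal. Each is kept with probability at least

$$\frac\lambda2\cdot\frac2A\,\varphi_1(1)\ge\frac{\lambda}{5A}.$$

So at least $3k^2$ are kept, except with probability $e^{-\Omega(k^2)}$.

Since $\lambda e^{A^2/2}=24k$ and $\cosh1<2$, equation (4) gives $\pi_1(y)\le1/(12k)$ for a kept sample. A batch therefore contains a false equation with probability at most $1/4$. Its vectors $a$ are uniform, so it is rank deficient with probability at most $2^{-k}$. By Hoeffding's inequality, the output is $s_j$ except with probability $e^{-\Omega(k)}$.

This experiment involves only region $j$. By Step 1, its failure probability on real samples, averaged over the key, is negligible. The bound is uniform in $j$, because a circuit can hard-wire the worst $j$. Let $\nu(k)$ be a negligible bound on the sum of these probabilities over $j\le k$. By Markov's inequality, for all but a $\sqrt\nu$ fraction of keys, the procedure fails with probability at most $\sqrt\nu$ in every region.

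In an ideal sample, each of the grades $\pm A$ has probability $(1-\lambda/2)/2\ge3/8$. Consider the test that draws $k$ grades from region $j$ and checks that both frequencies exceed $0.35$. Ideal samples pass except with negligible probability, so real samples do too. If a key gives either grade probability below $1/3$ in that region, the test fails with probability $1-o(1)$. Such keys therefore form a negligible fraction.

Let $\mathcal F_k$ consist of the functions whose keys avoid both exceptional sets. The distribution in (b) is uniform over these keys. It is negligibly far from the uniform distribution on all keys, so we may prove (b) for the latter.

**Step 3: proof of (a).** Let $J=\lceil\log_2(1/\rho)\rceil$, so that $J+1<k$ for large $k$. Each region $j\le J+1$ has probability at least $\rho/4$. Hence $\lceil8M/\rho\rceil$ examples contain $M$ from each of these regions, except with negligible probability.

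Step 2 then recovers $s_1,\dots,s_{J+1}$. These determine $f$ on regions $1,\dots,J$, whose total probability is $1-2^{-J}\ge1-\rho$. Set $\hat f=f$ there and $\hat f=0$ elsewhere. The running time is polynomial, and for $\ell=1$ the number of labels is $O(k^2\sqrt{\log k}/\rho)$.

**Step 4: regular labels look independent of the features.** Let $\Gamma=\lambda e^{A^2/(2K)}=(24k\lambda^{K-1})^{1/K}$. By (4), for every real $y$,

$$\frac1{2+\Gamma}\le\pi_K(y)\le\frac1{2-\lambda}.$$

With the first choice of $\ell$ we have $\lambda^{K-1}\le k^{-2}$, so both bounds tend to $1/2$. With $\ell=1$, they lie in $[k^{-\theta},2/3]$ for any fixed $\theta\in(1/K,1)$ and large $k$. In either case $\pi_K\in[\eta,1-\eta]$ for a rate $\eta$ at which LPN is assumed hard.

Let $q=(q_0+q_1)/2$ with $t=K$. For $1\le j\le k+1$, let $H_j$ be the following source of polynomially many examples. In regions below $j$, the label is a real regular label. In regions $j$ and above, it is drawn from $q$ independently of everything else. Thus $H_{k+1}$ is the real source, and in $H_1$ all labels are independent of the features.

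We claim that $H_{j+1}$ and $H_j$ are indistinguishable. In $H_{j+1}$, the labels of region $j+1$, if there is one, do not depend on $s_{j+1}$. So $\kappa_{j+1}$ is used only to generate samples from region $j$, and by Step 1 we may make those samples ideal.

Now take a $k$-dimensional LPN challenge, whose secret will play the role of $s_j'$. Choose $\kappa_j$ and $s_1,\dots,s_{j-1}$ uniformly. These suffice to generate examples from all regions other than $j$. To generate an example from region $j$:

1. Apply Lemma 1 to a challenge sample, obtaining $(a',b',y)$.
2. Draw $a''\in\mathbb F_2^k$ uniformly, and draw $w$ uniformly subject to region $j$.
3. Output the bits $(w,(a',a''),\,b'\oplus\langle a'',\kappa_j\rangle)$ and the label $y$.

LPN samples yield ideal samples from region $j$, and uniform pairs yield $H_j$. This proves the claim. Summing over the $k$ hybrids shows that the real source is indistinguishable from $H_1$.

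**Step 5: proof of (b).** Define

$$\psi_{\pm1}(y)=\frac12\Big(\frac{y^2-K}{A^2}\pm\frac yA\Big),\qquad\psi_0(y)=1-\frac{y^2-K}{A^2}.$$

For $r,r'\in\{-1,0,1\}$ and $y\sim\mathcal N(rA,K)$, we have $\mathbb E\psi_{r'}(y)=\mathbb 1\{r=r'\}$.

Run the learner with $L$ further examples from the source as its test list, hiding their labels. Let $y_{(1)},\dots,y_{(L)}$ be those labels in the order it outputs, and put

$$T=\sum_{r\in\{-1,0,1\}^L}\mu(r)\prod_{i=1}^L\psi_{r_i}(y_{(i)}).$$

Under the real source, $\mathbb ET$ is the learner's expected metric. Under $H_1$, the ordered labels are independent draws from $q$, so $\mathbb ET$ is a number $\mu_0$ that does not depend on the learner.

Under both sources, the test labels satisfy $|y|\le A+\sqrt k$ except with probability $e^{-\Omega(k)}$. On that event $|T|=O(k^L)$. Also $\mathbb ET^2=O(1)$. By Cauchy–Schwarz, clipping $T$ to $[-k^{L+1},k^{L+1}]$ changes its mean negligibly.

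Let $\bar T$ be the clipped value, and consider the distinguisher that accepts with probability $\frac12(1+\bar T/k^{L+1})$. By Step 4, the learner's expected metric is negligibly far from $\mu_0$. The same holds for the learner that outputs a random order. Their difference is the advantage, which is therefore negligible. ∎

### A.2 Proofs of Theorem 2 and Corollary 1

Suppose for now only that $|f|\le A$, and let $\mathcal D$ be the distribution of $x$. Put $B=A+\sqrt{2\log(n/\delta)}$. Given a $K$-sample $(x,y)$, set $y'=y/K$ and accept $(x,y')$ with probability

$$e^{(K-1)(y'^2-B^2)/2}\,\mathbb 1\{|y'|\le B\}.$$

Given $f(x)=r$, the density of $y'$ is $\sqrt{K/(2\pi)}\,e^{-(Ky'-r)^2/(2K)}$. We multiply it by the acceptance probability and use

$$-\frac{(Ky'-r)^2}{2K}+\frac{(K-1)y'^2}{2}=-\frac{(y'-r)^2}{2}+\Big(1-\frac1K\Big)\frac{r^2}{2}.$$

The accepted value thus has sub-probability density

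$$\sqrt K\,e^{-(K-1)B^2/2}\;e^{(1-1/K)r^2/2}\;\varphi_1(y'-r)\,\mathbb 1\{|y'|\le B\}.\tag{5}$$

Define $\mathcal D'$ by $d\mathcal D'/d\mathcal D\propto e^{(1-1/K)f(x)^2/2}$. By (5), an accepted pair is a $1$-sample under $\mathcal D'$, conditioned on $|y'|\le B$. The excluded event has probability at most $e^{-(B-A)^2/2}=\delta/n$. Hence $n$ accepted pairs are within total variation $\delta$ of $n$ $1$-samples under $\mathcal D'$.

By (5) again, the acceptance probability is at least $\frac12e^{-(K-1)B^2/2}$. Among $N$ examples, the expected number accepted is at least $8(n+\log(1/\delta))$. By the Chernoff bound, fewer than $n$ are accepted with probability at most $\delta$.

**Theorem 2.** Shift the labels so that the grades are $\pm A$. Then $f^2$ is constant, so $\mathcal D'=\mathcal D$. Drawing $z$ and adding $z^\top v$ gives the first claim. The estimate $N=n^{K+o(1)}$ follows by expanding the square.

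For the bound that is uniform in $A$, there are two cases. If $A^2\le2K\log(n/\delta)$, then $B^2\le2(1+\sqrt K)^2\log(n/\delta)$, so $N\le(n/\delta)^C$. Otherwise, the signs of $n$ regular labels give all $n$ grades correctly, except with probability $ne^{-A^2/(2K)}\le\delta$. We then generate the privileged examples directly from the grades. ∎

**Corollary 1.** Take $\delta=0.05$. Run the privileged learner on converted examples, with target error $\rho e^{-A^2/2}$. Any unlabeled examples it needs are obtained by dropping labels. Since $A^2=O(\log d)$, its running time and its number of examples $n$ are $\mathrm{poly}(d,1/\rho)$. So is $N$, because $B^2\le2A^2+4\log(n/\delta)$.

With probability at least $0.8$, the learner meets its target under $\mathcal D'$. Since $d\mathcal D/d\mathcal D'\le e^{A^2/2}$, its error under $\mathcal D$ is then at most $\rho$. ∎

### A.3 Proof of Theorem 3

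Let $e=b\oplus\langle a,s\rangle$. This bit is uniform, $(e,y)$ is independent of $a$, and

$$\pi(y)=\Pr(e=1\mid y)=\big(1+\exp(2Ay/t)\big)^{-1}.$$

For fixed $\beta>0$, let $Y_\beta=\beta t\log k/(2A)$. The Gaussian tail estimate gives

$$\Pr(y\ge Y_\beta)=\Pr(y\le-Y_\beta)=\exp\Big(-(1+o(1))\frac{Y_\beta^2}{2t}\Big)=n_t^{-\beta^2+o(1)}.\tag{6}$$

**(a)** Take $\beta=1+\gamma/4$, so that $\beta^2<1+\gamma$. We have $k=n_t^{o(1)}$. By (6), with probability $1-o(1)$, at least $2k$ samples have $y\ge Y_\beta$. For each of these, the equation $\langle a,s\rangle=b$ is false with probability at most $k^{-\beta}$. The first $2k$ equations are therefore all true and of full rank, except with probability $2k^{1-\beta}+2^{-k}=o(1)$. Gaussian elimination finds $s$.

**(b)** Take $\beta=\sqrt{1-\gamma/2}$, fix $\theta\in(\beta,1)$, and let $\eta=k^{-\theta}$. By (6), all training labels satisfy $|y|\le Y_\beta$ except with probability $n_t^{-\gamma/2+o(1)}=o(1)$. We may condition each sample on this event. For large $k$, we then have $\pi(y)\in[\eta,1-\eta]$. Lemma 1 therefore generates the conditioned training set from an LPN challenge of rate $\eta$.

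To build the test list, take $L$ more challenge samples $(a_i,b_i)$ and uniform bits $g_i$. Present the documents $(a_i,b_i\oplus g_i)$. Evaluate $\mu$ on the learner's order as if document $i$ had grade $A(-1)^{g_i}$, and accept with that probability.

If the challenge consists of LPN samples, these are the true grades except with probability $L\eta$. The acceptance probability is then the learner's expected metric, up to $o(1)$.

If the challenge is uniform, the $g_i$ are independent of everything the learner sees. Since $f_s$ is balanced, the acceptance probability is then the expected metric of a random order.

Choose $c$ smaller than the constant that Assumption 2 provides for $\theta$. The distinguisher is then within the permitted size, so the two acceptance probabilities differ by $o(1)$. ∎

### A.4 Proof of Proposition 1

Let $Q$ be the standard Gaussian upper tail, let $e=b\oplus\langle a,s\rangle$, and put $U=-vz$. Keep the examples with $y=1$ and $U\ge Y:=(\log k)/A$. Given $U$ and $y=1$, the odds of $e=1$ against $e=0$ are

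$$\frac{Q(U+A)}{Q(U-A)}=\frac{\int_U^\infty\varphi_1(u-A)\exp(-2Au)\,du}{\int_U^\infty\varphi_1(u-A)\,du}\le\exp(-2AU)\le k^{-2}.$$

An example is kept with probability at least

$$\tfrac12\Pr(Y\le U\le Y+1)\,Q(Y+1)=k^{-O(\log k)}.$$

As in Theorem 3(a), $2k$ kept examples determine $s$ with probability $1-o(1)$.

Without $z$, the probability $\Pr(e=1\mid y)$ is one of the constants $Q(A/\sqrt K)$ and $1-Q(A/\sqrt K)$. Lemma 1 generates any number of regular examples from an LPN challenge of rate $k^{-1/2}$. The test-list argument of Theorem 3(b) completes the proof. ∎

### A.5 Proof of Proposition 2

For a uniform grade observed at noise variance $t$, equation (2) shows that the posterior probability of grade $0$ is

$$p_t(y)=\big(1+2e^{-A^2/(2t)}\cosh(Ay/t)\big)^{-1}\le p_t(0).$$

We have $1/3<p_K(0)<p_1(0)$. Choose constants $p$ and $y_0>0$ with $p_K(0)<p<p_1(y_0)$.

The oracle takes a set $S$ of $k$ distinct bit strings and a document $x$. It returns $f(x)$ if at least $pk$ members of $S$ have grade $0$. Otherwise it returns $\bot$.

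**The privileged learner** takes $O(k)$ $1$-samples and lets $S$ consist of the first $k$ with $|y|\le y_0$. Except with probability $2^{-\Omega(k)}$, there are $k$ such samples and all sampled strings are distinct. Given the data, the members of $S$ then have independent grades, each equal to $0$ with probability at least $p_1(y_0)>p$. By Hoeffding's inequality, the oracle accepts $S$ except with probability $2^{-\Omega(k)}$. The learner then reads off the test grades.

**For a regular learner** with at most $2^{ck}$ labels, where $c<1/2$, all training and test strings are distinct except with probability $2^{-\Omega(k)}$. Condition on this event, on the data and on the learner's coins. The values of $f$ are then independent, and each equals $0$ with probability at most $p_K(0)$.

Run the learner with an oracle that always returns $\bot$. Its queries are now fixed. The true oracle would accept each of them with probability at most $\exp(-2k(p-p_K(0))^2)$. For small enough $c$, a union bound shows that the two runs coincide except with probability $2^{-\Omega(k)}$.

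In the run with the trivial oracle, the test grades are uniform and independent of the learner's view. Every order then has the same expected metric, so the advantage is at most $2^{-\Omega(k)}$. ∎
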